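# The exact overshoot exponent of a flatness-based saturated quadcopter controller with scalar gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its flat output space, a quadcopter is a vector double integrator with a convex input constraint. Do, Blanchini and Prodan meet this constraint by shortening a linear feedback along its own direction, and they confine the state to an ellipsoid. We determine how far confinement extends for fixed positive scalar gains. Among initial states whose distance plus squared speed is at most $R$, the largest later distance from the target is $R^{6/5+o(1)}$ as $R\to\infty$. The upper bound holds for every compact convex input set with the origin in its interior. The lower bound holds when some plane section through the origin is piecewise $C^3$ and has a corner, as for the quadcopter and for polytopes. For such sets, no safety radius proportional to the braking distance is valid at all amplitudes.

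**Index Terms.** Quadcopter, differential flatness, direction-preserving saturation, overshoot, twist maps, Fermi acceleration.

## I. Introduction

Differential flatness makes the translational dynamics of a quadcopter linear, at the price of a coupled input constraint. Do, Blanchini and Prodan [1] handle this constraint with an inexpensive radial saturation. They prove invariance of an ellipsoid and exponential convergence inside it, and they fly the controller with the same gains on all three axes. They obtain larger ellipsoids by changing the gains. We ask what confinement remains when the gains are fixed and the initial state grows.

The natural benchmark is the initial distance plus the braking distance, of order $\|p\|+\|\dot p\|^2$. Classical Lyapunov functions for the saturated double integrator have this growth [2], so they bound the overshoot by a constant factor. The closest result is Chitour's [3, Prop. 10 and Rem. 13], which gives such a function for rotationally symmetric radial saturations in any dimension. The quadcopter's constraint lacks this symmetry, and its radial saturation is a nonconservative force, or curl force [4].

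In oscillators, irregular forcing can accumulate energy. Examples include Littlewood's counterexample [5] and piecewise smooth Fermi–Ulam models [6], [7]. Those systems are undamped and externally forced. We show that a similar acceleration occurs in the autonomous, damped loop of [1]. To our knowledge, no superlinear lower bound on its overshoot was known. Specifically, we:

- bound the overshoot by $CR^{6/5}\log R$ for all positive scalar gains and every compact convex input set with the origin in its interior;
- prove that the exponent $6/5$ is attained, for all such gains, whenever a plane section through the origin is piecewise $C^3$ with a corner.

The lower bound adapts three ideas from twist maps: conjugate points [8], flux [9], and sub- and supersolutions [10]. The way the damping drift crosses resonances resembles phase displacement in accelerators [11]. All the versions needed are proved here.

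Section II states the result and reduces the loop to a scalar oscillator. Section III describes its return map. Sections IV and V prove the two bounds, and Section VI concludes.

*Notations:* Norms are Euclidean, and $\boldsymbol I$ is the identity matrix. The constant $C>0$ may change between lines. Constants in $O(\cdot)$ and $\asymp$ depend only on the input set, the gains and parameters declared fixed. A prime denotes an angular derivative and a hat a first variation. Derivatives of Lipschitz maps are understood almost everywhere.

## II. Model representation and main result

### A. The closed loop in the flat output space

After the flatness transformation of [1], the position obeys $\ddot p=v$, with $v$ in
$$\mathcal V_c=\Big\{v:\ v_1^2+v_2^2+(v_3+g)^2\le T_{\max}^2,\ \ \sqrt{v_1^2+v_2^2}\le (v_3+g)\tan\epsilon_{\max}\Big\}.$$
Here $T_{\max}>g$ and $0<\epsilon_{\max}<\pi/2$.

More generally, let $\mathcal V$ be a compact convex set, of dimension at least two, with $0$ in its interior. We study
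$$\ddot p=\operatorname{sat}(-k_1p-k_2\dot p),\qquad \operatorname{sat}(s)=s\,\max\{\lambda\le1:\lambda s\in\mathcal V\},\tag{1}$$
with scalars $k_1,k_2>0$. The experiments of [1] use $k_1=0.7813\gamma$ and $k_2=1.25\gamma$ for several $\gamma\ge1$. The worst-case overshoot is
$$E(R)=\sup\{\|p(t)\|:\ t\ge0,\ \|p(0)\|+\|\dot p(0)\|^2\le R\}.$$

A plane section of $\mathcal V$ through $0$ is described by its radial function $r(\theta)$. A *corner* is a jump $[r']\ne0$ of $r'$. Convexity gives $(1/r)''+1/r\ge0$. Hence all jumps are negative, and the size and total variation of $r'$ are bounded in terms of $\min r$ and $\max r$.

**Proposition 1 (Main result).** Fix $\mathcal V$ and $k_1,k_2>0$.

1. $E(R)\le CR^{6/5}\log R$ for $R\ge2$.
2. Suppose that, for some plane through $0$, $r$ is $C^3$ on each of finitely many closed arcs covering the circle and has a corner. Then $E(R)=R^{6/5+o(1)}$ as $R\to\infty$. $\square$

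A vertical section of $\mathcal V_c$ through $0$ is a circular sector, so part 2 applies to the quadcopter.

**Remark 1.** Replace $\operatorname{sat}$ by the nearest-point projection onto $\mathcal V$. This projection is the gradient of $\Psi(s)=\max_{v\in\mathcal V}(v^\top s-\|v\|^2/2)$, which grows linearly. In the coordinates (2) below, the classical function $\|q\|^2/2+\Psi(s)$ is then nonincreasing, and $E(R)=O(R)$. The exponent $6/5$ is therefore a cost of preserving the direction.

### B. Reduction to a scalar oscillator

Set $s=-k_1p-k_2\dot p$, $q=-\sqrt{k_1}\,\dot p$ and $k=k_2/\sqrt{k_1}$. In the time $\sqrt{k_1}\,t$,
$$\dot s=q-k\operatorname{sat}(s),\qquad \dot q=-\operatorname{sat}(s),\qquad k_1p=kq-s.\tag{2}$$
Each trajectory stays in a plane through $0$. Let $\theta$ be the polar angle of $s$, and put
$$L=\det(s,q),\qquad w^2=\|q\|^2+2r(\theta)\|s\|,\qquad c(\theta)=r(\theta)+r(\theta+\pi).$$
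Since $\dot L=-k\min(1,r/\|s\|)L$, we may orient the plane so that $L\ge0$. Note that $L\le Cw^3$ and $1+w^2\asymp1+\|p\|+\|\dot p\|^2$.

The function $V=\|q\|^2/2+\int_0^{\|s\|}\min(x,r(\theta))\,dx$ equals $w^2/2+O(1)$, and
$$\dot V=-k\|\operatorname{sat}(s)\|^2+r'(\|s\|-r)_+L/\|s\|^2\le-C\dot L.$$
Consequently,
$$w(t')^2\le w(t)^2+CL(t)+C\qquad(t'\ge t).\tag{3}$$
This settles the case $L=0$, so let $L>0$.

Put $b=L/\|s\|$, so that $\dot\theta=b^2/L$. While the input saturates, the radial and tangential components of $q$ are $-b'$ and $b$, and (2) is equivalent to
$$b''+b=\frac{rL}{b^2},\qquad L'=-\frac{krL}{b},\qquad w^2=b'^2+b^2+\frac{2rL}{b}.\tag{4}$$
We use the *height* $y$ and two small parameters:
$$y=\log(w^3/L),\qquad\varepsilon=e^{-y},\qquad\delta=k/w.$$
Below, $y$ is always large.

## III. Return map characterization

### A. From a minimum to a maximum

Starting at a minimum of $b$, divide $b$ by the initial value of $w$. In either angular direction this gives an equation
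$$\beta''+\beta=\varepsilon f(\varphi)/\beta^2,\qquad\beta'(0)=0,\qquad e(0)=1,\tag{5}$$
where $e=\beta'^2+\beta^2+2\varepsilon f/\beta$ and $\beta(0)$ is the root of order $\varepsilon$. Write
$$\langle f\rangle=\int_0^1\frac{f(\varphi)}{\varepsilon+\varphi}\,d\varphi,\qquad\ell=\log(2+\varphi/\varepsilon).$$

**Proposition 2.** Let $C^{-1}\le f\le C$ and $|f'|\le C$ on $[0,2]$. Then
$$\beta\asymp\varepsilon+\varphi,\qquad|\beta-\sin\varphi|\le C\varepsilon\ell.\tag{6}$$
The first maximum $\beta_*$ occurs at $\pi/2+\sigma$, where
$$\sigma=\varepsilon(yf(0)+O(1)),\qquad\log\beta_*=\varepsilon(\langle f'\rangle+O(1)).\tag{7}$$
For a variation $\hat f$ of bounded variation, put $\mathcal N=\varepsilon\int_0^2|d\hat f|/(\varepsilon+\varphi)$ and $Z=\|\hat f\|_\infty+y\mathcal N$. Then
$$\hat\sigma=\varepsilon(\langle\hat f\rangle+O(Z)),\qquad\frac{\hat\beta_*}{\beta_*}=\varepsilon\Big(\int_0^{\pi/2+\sigma}\frac{d\hat f}{\beta}+O(Z)\Big).\tag{8}$$

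*Proof.* On bounded ranges of $\varphi/\varepsilon$, the function $\beta/\varepsilon$ approaches the solution of $x''=f(0)/x^2$ with $x(0)=2f(0)$ and $x'(0)=0$. The slope of that solution increases to $1$. Thus $\beta\asymp\varepsilon$ up to an angle $C\varepsilon$ at which $\beta'\ge1/2$. Since $\beta''+\beta>0$, comparison with the harmonic oscillator gives $\beta\ge C^{-1}(\varepsilon+\varphi)$ on $[0,2]$.

By variation of constants, $\beta=A\cos\varphi+B\sin\varphi$ and $\beta'=B\cos\varphi-A\sin\varphi$, where
$$A=\beta(0)-\varepsilon\int_0^\varphi\frac{f\sin}{\beta^2},\qquad B=\varepsilon\int_0^\varphi\frac{f\cos}{\beta^2},$$
$$A^2+B^2+\frac{2\varepsilon f}{\beta}=e=1+2\varepsilon\int_0^\varphi\frac{df}{\beta}.$$
Hence $A=O(\varepsilon\ell)$, $B(2)=1+O(\varepsilon y)$ and $B-B(2)=O(\varepsilon/(\varepsilon+\varphi))$. As $\varphi y\le C\ell$, (6) follows.

By (6), both $1/\beta$ and $\sin\varphi/\beta^2$ differ from $1/(\varepsilon+\varphi)$ by functions bounded in $L^1$. At the maximum, $\tan\sigma=-A/B$ and $\beta_*^2=A^2+B^2$. This gives (7).

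The variation satisfies
$$\hat\beta''+\hat\beta=\varepsilon(\hat f/\beta^2-2f\hat\beta/\beta^3),\qquad\hat\beta(0)=O(\varepsilon\|\hat f\|_\infty),\qquad\hat\beta'(0)=0.$$
Gronwall's inequality, with the integrable kernel $\varepsilon/(\varepsilon+\varphi)^2$, gives $|\hat\beta|\le C(\varepsilon+\varphi)\|\hat f\|_\infty$. Therefore
$$\hat e=2\varepsilon\int_0^\varphi\Big(\frac{d\hat f}{\beta}-\frac{\hat\beta\,df}{\beta^2}\Big)=O(\mathcal N+\varepsilon y\|\hat f\|_\infty).$$
Estimating $\hat A$, $\hat B(2)$ and $\hat B-\hat B(2)$ as before improves the bound to $|\hat\beta|\le C(\varepsilon\ell\|\hat f\|_\infty+\varphi\mathcal N)$. Thus $\int|\hat\beta|/\beta^2=O(Z)$.

At the maximum we have $\beta''=-1+O(\varepsilon y)$ and
$$\hat\beta'=-\hat A+O(\varepsilon Z)=\varepsilon(\langle\hat f\rangle+O(Z)).$$
There also $\hat\sigma=-\hat\beta'/\beta''$ and $\hat e=-2\beta''\hat\beta_*+2\varepsilon\hat f/\beta$. These identities give (8). $\blacksquare$

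### B. From one minimum to the next

Assume $|\delta|\le C\varepsilon$, allowing either sign of $k$. Every state then leads to a minimum of $b$. To see this, normalize by the current $w$ and follow the direction in which $\beta$ decreases. While $e$ and $L$ stay within a factor $2$ of their initial values, we have $\beta\ge C^{-1}\varepsilon$, $|f'|\le C$, and:

- $\beta''\le-1/8$ for $\beta\ge1/4$;
- $\beta'\le-1/2$ for $C\varepsilon\le\beta\le1/4$;
- $\beta''\asymp1/\varepsilon$ for $\beta\le C\varepsilon$.

A minimum is thus reached with $\int d\varphi/\beta=O(y)$. The relative changes of $e$ and $L$ are $O(\varepsilon y)$, which closes the bootstrap. The same bootstrap, using (6), shows that Proposition 2 applies on both sides of a minimum. The extrema are nondegenerate, so they depend continuously on the data.

We record minima by $z=(\theta,y)$. For $k=0$, the next minimum is a function of $z$ alone, denoted $\Phi(z)$. Write its angle as $\theta+\pi+d(z)$.

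**Proposition 3.**

1. The map $\Phi$ preserves $\oint e^{2y/3}d\theta$ along closed curves of the cylinder, and hence the measure $\mu=e^{2y/3}dy\,d\theta$. It changes $y$ by $O(\varepsilon y)$, and
$$d=\varepsilon(yc+O(1)),\qquad\partial_yd=-\varepsilon(yc+O(1)).\tag{9}$$
The angle of $\Phi^{-1}(z)$ is strictly increasing in $y$.
2. If $|\delta|\le C\varepsilon$, the next and previous minima of (4) are
$$\Phi^{\pm1}(z)+\big(-\tfrac12\varepsilon\delta y^2c^2,\ \pm\delta yc\big),\tag{10}$$
and $\log L$ changes by $\mp\delta yc$. Each of these three corrections has relative error $O(1/y)$.

*Proof.* For $k=0$ and $L=1$, (4) has Hamiltonian $w^2/2$. The Poincaré–Cartan form restricts to $-\frac12e^{2y/3}d\theta$ on $b'=0$, which gives the invariance.

Let $P_\pm(z)=(\theta\pm(\pi/2+\sigma),\,y+3\log\beta_*)$ record the angle and $\log(b^3/L)$ at the adjacent maxima. Then $\Phi=P_-^{-1}\circ P_+$. Here $f(\varphi)=r(\theta\pm\varphi)$. Differentiation in $\theta$ corresponds to $\hat f=r'_\pm:=r'(\theta\pm\cdot)$, and differentiation in $y$ to $\hat f=-f$. By (8),
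$$DP_\pm=\boldsymbol I\pm\varepsilon\begin{bmatrix}\langle r'_\pm\rangle+O(Z)&-yr+O(1)\\3\int dr'/\beta+O(Z)&-3\langle r'_\pm\rangle+O(1)\end{bmatrix}.\tag{11}$$
The integral is over the angles swept, and $Z=O(1+y\mathcal N)$ with $\mathcal N=O(1)$. Thus all entries of $DP_\pm-\boldsymbol I$ and $D\Phi-\boldsymbol I$ are $O(\varepsilon y)$, except the lower left ones, which are $O(\varepsilon y+\mathcal N)$. For $\Phi$, the quantity $\mathcal N$ is summed over both half-arcs. Composition and (7) prove part 1.

Damping multiplies $f$ by $\exp(\mp\delta\int_0^\varphi r/\beta)$. The resulting change is
$$\hat f=\mp\delta\big(r(\theta)^2\log(1+\varphi/\varepsilon)+O(1+\varphi y)\big),$$
with $\mathcal N=O(|\delta|)$ and $Z=O(|\delta|y)$. Integrate (8) along the segment joining the two functions $f$, and include the change of $L$. The point $P_\pm(z)$ moves by
$$\Big(-\varepsilon\delta\big(\tfrac12r^2y^2+O(y)\big),\ \pm\delta(ry+O(1))\Big).$$

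Now match the two half-arcs at their common maximum. With $r_0=r(\theta)$ and $r_1=r(\theta+\pi)$, (11) gives the angular correction
$$\varepsilon\delta y^2\big(\tfrac12(r_1^2-r_0^2)-r_1c+O(1/y)\big)=-\varepsilon\delta y^2\big(\tfrac12c^2+O(1/y)\big).$$
The height correction and the decrease of $\log L$ both equal $\delta(yc+O(1))$. Replacing $(\theta,k)$ by $(-\theta,-k)$ treats the previous minimum. $\blacksquare$

For successive minima, the angle $\vartheta_n=\theta_n-n\pi$ advances by $d_n\asymp\varepsilon_ny_n$. An advance of $2\pi$ is called a *turn*.

## IV. Upper bound for convex input sets

*Proof of Proposition 1, part 1.* All constants below are controlled by $k$, $\min r$ and $\max r$. By convex approximation and continuous dependence on finite time intervals, we may take $r$ smooth.

*An almost conserved quantity.* Write $\Phi^2(z)=z+(2\pi+\Delta_1,\Delta_2)$ and $H=e^{2y/3}$. By Proposition 3, the following form is exact:
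$$dG=(H\circ\Phi^2-H)(d\theta+d\Delta_1)-\Delta_1dH=\tfrac23H\big(\Delta_2d\theta-\Delta_1dy+O(\varepsilon^2y^2)\big).$$
Normalize $G\to0$ as $y\to\infty$. Integration gives $G=4e^{-y/3}(yc+O(1))$. Hence $\mathcal I=-3\log G$ satisfies $\mathcal I=y-3\log y+O(1)$ and
$$d\mathcal I=\frac{1+O(1/y)}{\Delta_1}\big(\Delta_1dy-\Delta_2d\theta+O(\varepsilon^2y^2)\big).\tag{12}$$

Put
$$\Xi(z)=1+\int_0^{2\pi}\frac{|r''(a)|\,da}{\varepsilon+\operatorname{dist}(\theta-a,\pi\mathbb Z)}.$$
By (11), $\|D\Phi^2-\boldsymbol I\|\le C\varepsilon y\,\Xi(z)$ within distance $C\varepsilon y$ of $z$. Integrate (12) along the segment from $z$ with increment $(\Delta_1(z),\Delta_2(z))$. The leading terms cancel, so
$$|\mathcal I(\Phi^2z)-\mathcal I(z)|\le C\varepsilon^2y^2\Xi(z).$$

By (10), damping adds $2\delta yc+O(\delta)$ to this increment and subtracts $2\delta yc+O(\delta)$ from $\log L$. Therefore, over two steps,
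$$\mathcal I+\log L=3\log w-3\log y+O(1)\quad\text{changes by}\quad O(\delta+\varepsilon^2y^2\Xi).\tag{13}$$

*Summation.* Let $w(0)\le w_0$ and $w_1=w_0^{6/5}\sqrt{\log w_0}$. Fix $\lambda>1$, take $w_0$ large, and suppose that $w$ first reaches $\lambda w_1$ at time $t_1$. Let $t_0$ be the last earlier time with $w=w_1$. Let $t_2$ be the first time in $[t_0,t_1]$ with $L\le w^2$, or $t_1$ if there is none.

By (3), $\lambda w_1\le Cw(t_2)$. It suffices to show $w(t_2)\le Cw_1$ with $C$ independent of $\lambda$, and we may assume $t_2>t_0$.

On $[t_0,t_2]$ we have $w^2\le L\le Cw_0^3$. So $\|s\|\ge w$, the input saturates, $\delta\le k\varepsilon$, and $y\asymp\log w_0$. Each step decreases $\log L$ by an amount $\asymp\delta y$. Thus
$$\sum\delta_n=O(1),\qquad\sum d_n\asymp\sum\frac{L_n-L_{n+1}}{w_n^2}\le\frac{Cw_0^3}{w_1^2},$$
where in the middle sum $w_n$ is the value at the $n$th minimum.

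Within one turn, comparison with an integral gives
$$\sum_n\frac{d_n}{\varepsilon_n+\operatorname{dist}(\theta_n-a,\pi\mathbb Z)}\le C\log w_0$$
uniformly in $a$. Since $\int|r''|\le C$,
$$\sum\varepsilon_n^2y_n^2\Xi(z_n)\le C\,\frac{w_0^3}{w_1^3}\Big(1+\frac{w_0^3}{w_1^2}\Big)\log^2w_0=O(1).$$
Incomplete steps change $w$ by a factor $1+o(1)$. Hence (13) gives $w(t_2)\le Cw_1$. Taking $w_0\asymp\sqrt R$ completes the proof. $\blacksquare$

## V. Lower bound in the presence of a corner

Assume the hypothesis of Proposition 1, part 2. We first show that most nearby orbits of $\Phi$ overtake each other. This produces fast pseudo-orbits, which then serve as barriers for true trajectories.

In Sections V-A and V-B, $Y\to\infty$, orbits of $\Phi$ start at height $Y+O(1)$, and they make $O(\sqrt Y)$ turns. We choose the angular origin so that $r$ is $C^3$ near $0$ and $\pi$.

### A. Linearization along an orbit

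A *passage* is an angle $a\in\mathbb R$ together with a parity $j\in\{0,1\}$ such that $a+j\pi$ is a corner. Associate with it
$$x_a=\min_{n\equiv j\ (\mathrm{mod}\ 2)}|\vartheta_n-a|,\qquad F_a=\frac{d_n}{\beta(x_a)},\qquad\kappa_a=\frac{3|[r']|}{c(a)^3}.$$
In $F_a$, the index $n$ is the minimizer and $\beta$ is its half-arc through the corner. By (6),
$$0<F_a\le C\min(Y,d_n/x_a),\qquad F_a\sim d_n/x_a\ \text{ if }x_a\ge d_n/(2\sqrt Y).\tag{14}$$
Let $\omega=\log(2+1/(\varepsilon+\rho))$, where $\rho$ is the distance modulo $\pi$ from $\theta$ to the break points of $r$.

**Proposition 4.**

1. The quantity $u=y-3\log c(\theta)$ varies by $O(1/Y)$ during a turn, and $d_nc(\theta_n)^2=Ye^{-u_n}(1+O(1/Y))$.
2. There are numbers $\zeta_n=O(\omega_n/Y)$ with the following property. In the tangent coordinates
$$X=c^2\hat\theta,\qquad W=3(c'/c)\hat\theta-\hat y-\zeta_nX,$$
the derivative along at most one turn equals, up to $O(1/Y)$, the ordered product of the matrices
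$$\begin{bmatrix}1&d_nc(\theta_n)^2\\0&1\end{bmatrix}\text{ for the steps},\qquad\begin{bmatrix}1&0\\\kappa_a(F_a-\log Y)/Y&1\end{bmatrix}\text{ for the passages}.\tag{15}$$

*Proof.* Piecewise smoothness gives $\langle r'_\pm\rangle=yr'+O(\omega)$, and likewise for the regular part of $r''$. Also $Z=O(\omega)$, because $y\varepsilon/(\varepsilon+\rho)\le C\omega$. Since the logarithm is integrable, $\sum\varepsilon_n\omega_n=O(1/Y)$ over a turn. By (7), a step changes $y$ by $3\varepsilon(yc'+O(\omega))$. With (9), this proves part 1.

From (11),
$$D\Phi=\boldsymbol I+d\begin{bmatrix}c'/c&-1\\3c''/c&-3c'/c\end{bmatrix}-\begin{bmatrix}0&0\\3\Gamma&0\end{bmatrix}+O(\varepsilon\omega).$$
Here $c''$ is the regular part, and $\Gamma$ sums $\varepsilon|[r']|/\beta$ over the corners met during the step. First take $\zeta_n=0$. Substitution gives
$$X_{n+1}=X_n+d_nc^2W_n,\qquad W_{n+1}=W_n+h_nX_n,\tag{16}$$
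up to a matrix error $O(\varepsilon\omega_n)$. A passage $a$ contributes two kinds of terms to the sequence $h_n$:

- the jump of $c'/c$ contributes $-\kappa_a$ at the step crossing $a$;
- each minimum of the right parity at distance $x=|\vartheta_n-a|\le1$ contributes $\frac{\kappa_a}{Y}\frac{d_n}{\beta(x)}(1+O(x+1/Y))$ at an adjacent step.

These minima have spacing $2d_n(1+O(1/Y))$. By (6), for $x_0\ge C^{-1}d$, the sum of $d_n/\beta(x)$ over $x_0\le x\le1$ on one side of $a$ is $\frac12\log(1/x_0)+O(1)$. Separate the closest minimum, and use $\log(1/d)=Y-\log Y+O(1)$. The total contribution of the passage is
$$-\kappa_a+\frac{\kappa_a}{Y}\big(F_a+\log(1/d)+O(1)\big)=\frac{\kappa_a}{Y}\big(F_a-\log Y+O(1)\big).$$

Define $\zeta_n$ as a sum over passages. Before $a$ is crossed, take the sum of its contributions at steps earlier than $n$. Afterwards, take minus the sum of its remaining contributions. The same estimate gives $\zeta_n=O(\omega_n/Y)$.

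Subtracting $\zeta_nX$ from $W$ concentrates each total at its crossing step. The additional errors in (16) are $O(d_n\omega_n/Y)=O(\varepsilon\omega_n)$. Partial products over a turn are bounded, so all errors sum to $O(1/Y)$. $\blacksquare$

### B. Most nearby orbits overtake each other

An orbit $(z'_n)$ *overtakes* $(z_n)$ if $\theta'_n\le\theta_n$ and $\theta'_{n+1}\ge\theta_{n+1}$ for some $n$. Put $m=\lfloor e^Y/\sqrt Y\rfloor$, so that $m$ steps make $\asymp\sqrt Y$ turns. Let $\Sigma$ be the strip $0\le\theta\le Y^2e^{-Y}$ modulo $2\pi$.

**Proposition 5.** Fix $K,\alpha>0$. The following holds for all $z_0$ in $\Omega=\{|y-Y|\le K\}$ outside a set of measure $o(\mu(\Omega))$. If $z_i$ is the first even iterate in $\Sigma$, then every orbit with $\|z'_i-z_i\|\le e^{-(1+\alpha)Y}$ overtakes $(z_n)$ between times $i$ and $m$.

*Proof.* We will show that $F_a$ typically averages to $\frac12\log Y$, so that (15) behaves like a harmonic oscillator. Put
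$$\nu=\sqrt Y/\log Y,\qquad n_0=\sqrt{Y/\log Y},\qquad J=\int_0^{2\pi}c^2\,d\theta.$$

*Step 1: persistence of the twist.* Start with the tangent vector $(\hat\theta,\hat y)=(0,-1)$, that is, $(X,W)=(0,1)$. We claim that, after between $1/2$ and $2\nu$ turns,
$$X\ge(1-o(1))\sum d_nc(\theta_n)^2.\tag{17}$$

Cut the orbit into blocks of between a quarter turn and one turn. Deleting the terms $-\log Y$ in (15) changes a block matrix by $O(\log Y/Y)$. The remaining factors are nonnegative. On a vector with $X\ge0$ and $W>0$, their product does not decrease $W$, increases $X$ by at least $W\sum d_nc^2$, and increases $X/W$ by at most $C$.

By induction, $0\le X\le CjW$ after $j$ blocks, and the error in block $j$ is $O(j\log Y/Y)W$. The induction closes because $\nu^2\log Y/Y\to0$. For the same reason $W\ge1-o(1)$ throughout, and (17) follows.

*Step 2: a law of large numbers.* It suffices to work in each band $u_0\le u\le u_0+Y^{-1/4}$, with $\mu$ normalized to a probability. The drift of $u$ is $O(Y^{-1/2})$ in either time direction. Each iterate of the band therefore lies between two bands of width $(1+o(1))Y^{-1/4}$. In particular, $\theta_n$ has density $(1+o(1))c^2/J$.

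Fix a corner $a$ and consider its even passages. Odd passages are treated by starting from $z_1$. Put $D=Ye^{-u_0}/c(a)^2$ and $N=Je^{u_0}/(2Y)$. Near $a$ we have $d_n\sim D$, and a turn takes $\sim N$ double steps.

Let $F$ be the $2\pi$-periodic function equal to $D/|\theta-a|$ for $D/\nu\le|\theta-a|\le D/2$, and to zero elsewhere. The even iterates hit each window $|\vartheta-a-2\pi j|\le D/2$ at most once. For $S=\sum_{0\le i<\nu N}F(\theta_{2i})$, the density gives
$$\mathbb EF(\theta_{2i})\sim\frac{\log\nu}{N},\qquad\mathbb ES\sim\nu\log\nu,\qquad\sum_i\mathbb EF(\theta_{2i})^2=O(\nu^2).$$

To bound the cross terms, start from a vertical segment of the slightly enlarged band, with angle in a window. Consider the window $j$ turns later, where $1\le j\le(1+o(1))\nu$. By Proposition 4, it can be hit at double step $l$ only if
$$l=jNe^{u-u_0}\big(1+O(Y^{-1/2})\big).$$
This allows at most $(1+o(1))jNY^{-1/4}$ values of $l$.

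For each such $l$, (17) shows that $\theta_{2l}$ is monotone on the whole segment. In the window, its slope has modulus at least $(1-o(1))jJ/c(a)^2=(1-o(1))2jND$. Since $\int F\sim2D\log\nu$, the average contribution of this window, summed over $l$, is at most $(1+o(1))\log\nu$. By invariance of $\mu$,
$$\mathbb ES^2\le O(\nu^2)+(2+o(1))\sum_{i<\nu N}\frac{\log^2\nu}{N}\Big(\nu-\frac iN\Big)=(1+o(1))\nu^2\log^2\nu.$$
Hence $S/(\nu\log Y)\to\frac12$ in $L^1$. By invariance, the same holds uniformly for the later blocks of this length.

Now fix $K_0$ and consider the first $K_0n_0$ turns. The probability that some $x_a<D/\sqrt Y$ is $O(n_0/\sqrt Y)=o(1)$. Passages with $D/\sqrt Y\le x_a<D/\nu$ contribute $O(n_0\log\log Y)$ to $\sum F_a$ in expectation. Those with $x_a>D/2$ contribute $O(n_0)$.

Sum the block estimates and apply Markov's inequality. Outside a set of probability $o(1)$, for each corner and parity,
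$$\text{all }x_a\ge D/\sqrt Y,\qquad\sum_{\text{first }j\text{ turns}}F_a=\tfrac12j\log Y+o(n_0\log Y),\tag{18}$$
uniformly for $j\le K_0n_0$.

*Step 3: oscillation.* Suppose (18) holds, and use the coordinates $(X,\widetilde W)=(X,n_0W)$. The factors (15) become $\boldsymbol I+M_l$, with $\max\|M_l\|=o(1)$ and $\sum\|M_l\|=O(1)$. The errors sum to $O(n_0^2/Y)=o(1)$. Over $j$ turns, (18) gives
$$\sum M_l=\frac j{n_0}M+o(1),\qquad M=\begin{bmatrix}0&J\\-\kappa/2&0\end{bmatrix},$$
where $\kappa>0$ is the sum of the $\kappa_a$ over one turn. Summation by parts and Gronwall's inequality show that the product is $e^{jM/n_0}+o(1)$. Choose $K_0$ larger than three periods of this oscillator.

Over $O(\sqrt Y)$ turns, all derivatives are at most $e^{O(\sqrt Y)}$. Orbits starting on the segment $[z_i,z'_i]$ therefore stay within $o(e^{-Y})$ of $(z_n)$. By (14) and (18), they have the same limiting product.

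At time $i$ we have $n_0\zeta_i=o(1)$. So the vector $z'_i-z_i$, if nonzero, has the same scaled coordinates all along the segment, up to relative error $o(1)$. There is thus a time at which $X<0$ along the entire segment, and a later time at which $X>0$ along it. Integrating $\hat\theta=X/c^2$ proves overtaking. $\blacksquare$

### C. Fast descending chains

An *$\eta$-chain* is a sequence with $\bar z_{n+1}=\Phi(\bar z_n)+(0,\xi_n)$ and $\xi_n\ge-\eta$. Its upward jumps are arbitrary, and its downward jumps are at most $\eta$. The next result lowers the height by one unit with downward jumps that total only $o(1)$.

**Proposition 6.** There is a constant $K$ with the following property. Fix $\alpha>0$, and let $0<\eta\le e^{-(2+\alpha)Y}$. From every point of height $Y$, some $\eta$-chain reaches height $Y-1$ in $o(1/\eta)$ steps and stays in $\Omega=\{|y-Y|\le K\}$. The estimate is uniform as $Y\to\infty$.

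*Proof.* Put $K_1=3+3\log(\max c/\min c)$ and $U_0=\{y\ge Y+K_1\}$.

Every point of $U_0$ can be reached in $O(e^Y)$ steps. Indeed, make a first jump anywhere in $[0,1]$ and then follow $\Phi$. By Proposition 4, the upper extreme orbit makes fewer than two turns while the lower one makes three. The endpoints cover all angles and lie below $U_0$, so a final upward jump suffices.

Let $U_n$ be the set reachable from $U_0$ in at most $n$ steps. These sets are increasing and closed under upward moves. Suppose $U_M\subset\{y>Y-1\}$. We will show that $M=o(1/\eta)$.

Choose $K$ so large that, for $n\le M$ and $|j|\le m$, the set $\Phi^jU_n$ contains $\{y\ge Y+K-1\}$ and lies in $\{y\ge Y-K+1\}$. The invariance of $\oint e^{2y/3}d\theta$ gives
$$\mu(\Phi^jU_n\cap\Omega)=\mu(U_n\cap\Omega).\tag{19}$$
The set $U_{n+1}$ contains $\Phi U_n$ and an interval of length $\eta$ below it on every vertical line. Hence
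$$\mu(U_{n+1}\setminus U_n)\ge C^{-1}\eta\,\mu(\Omega).\tag{20}$$

Let $\tau(z)$ be the first $n$ with $z\in U_n$, truncated at $M$. Put $\psi=\tau+m-\tau\circ\Phi^m$. Then $\psi\ge0$, and by (19) its mean over $\Omega$ is $m$. Thus $\psi\le Ym$ outside a set of relative measure $1/Y$.

Overtaking allows a chain to change orbit. Suppose $\theta'_n\le\theta_n$ and $\theta'_{n+1}\ge\theta_{n+1}$. By (9), we can raise $z'_n$ until its image has angle $\theta_{n+1}$. The monotonicity of $\Phi^{-1}$ puts this image no higher than $z_{n+1}$. A second upward jump then lands on $z_{n+1}$.

Partition the part of $\Sigma$ at heights $Y+O(1)$ into $O(Y^2e^{(1+2\alpha/3)Y})$ cells $Q$ of diameter at most $e^{-(1+\alpha/3)Y}$. Put $\tau_Q=\min_Q\tau$. Let $z$ satisfy Proposition 5 with $\alpha/3$, and let $z_i\in Q$. Changing from the orbit of a minimizer in $Q$ gives $\tau(\Phi^mz)\le\tau_Q+m$. Also $\tau_Q\le\tau(z)+m$. Therefore
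$$-m\le\tau(z)-\tau_Q\le\psi(z).$$

Outside a set of measure $o(\mu(\Omega))$, the function $\tau$ thus takes only $O(Y^3e^{(2+2\alpha/3)Y})=o(1/\eta)$ values. Any other value in $\{1,\dots,M-1\}$ has its whole level set inside the exceptional set. By (20), there are $o(1/\eta)$ such values. Hence $M=o(1/\eta)$.

A shortest chain from $U_0$ to $\{y\le Y-1\}$ starts below height $Y+K_1+1$ and does not return to $U_0$. Attach it to the initial chain, and raise its endpoint to height $Y-1$. $\blacksquare$

### D. From chains to closed-loop trajectories

*Proof of Proposition 1, part 2.* We construct the trajectory backwards from its peak. Reflecting $\theta$ turns backward solutions of (4) into forward solutions with radial function $r(-\theta)$ and gain $-k$. The reflected section satisfies the same hypotheses. We work with this system, in which $L$ increases and $\delta<0$.

*The barrier.* Fix $0<\alpha<1/10$ and let $Y\to\infty$. For $0\le j\le j_*=\lfloor(1-\alpha)Y\rfloor$, put
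$$Y_j=Y-j,\qquad\Lambda_j=e^{(5/3+\alpha)Y+\alpha j},\qquad\bar w_j=\Lambda_je^{Y_j/3},\qquad\eta_j=\eta_*Y/\bar w_j.$$
The small constant $\eta_*>0$ is chosen below, independently of $Y$.

Since $\bar w_j\ge e^{(2+\alpha)Y_j}$, Proposition 6 applies with $\alpha/2$ at every level. Concatenation gives a chain $\bar z_0,\dots,\bar z_M$ from height $Y$ to height $Y_{j_*}$. Its stage $j$ is an $\eta_j$-chain at heights $Y_j+O(1)$, of length $M_j=o(\bar w_j/Y)$.

The numbers $\bar w_je^{-Y_j}$ grow geometrically. So the total advance of $\bar\vartheta$ up to the end of stage $j$ is $o(\bar w_je^{-Y_j})$.

*The family of solutions.* Start at a minimum with angle $\bar\theta_0$, with $L^{1/3}=\Lambda_0/2$, and with variable height $y_0\ge Y$. On a step starting at height $y$, multiply the gain by a continuous cutoff in $[0,1]$ that equals $1$ for $y\le2Y$ and $0$ for $y\ge2Y+1$. Then $|\delta|\le\varepsilon$ at the start of every step, so Proposition 3 applies. The cutoff will be inactive on the part of the solution that we keep.

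Call a solution *admissible up to $n$* if $\theta_i\le\bar\theta_i$ for all $i\le n$. Each step increases $L^{1/3}$ by at most $CY^{2/3}d_i^{1/3}$, where $d_i=\vartheta_{i+1}-\vartheta_i$. By Hölder's inequality, the increase during the admissible part of stage $j$ is at most
$$CY^{2/3}M_j^{2/3}\big(o(\bar w_je^{-Y_j})\big)^{1/3}=o(\Lambda_j).$$
The $\Lambda_j$ also grow geometrically. Hence, while the solution is admissible,
$$L^{1/3}\le\Lambda_j\quad\text{during stage }j.\tag{21}$$

Suppose an admissible solution touches the chain, $\theta_n=\bar\theta_n$, at the end of a step of stage $j$. Then $d_{n-1}\ge\bar d_{n-1}$, so $y_n\le Y_j+K_2$ for a constant $K_2$.

*First contact.* We claim that some solution is admissible up to an index $n\le M$ with
$$y_n\le Y_{j_*}+K_2+1.\tag{22}$$
Suppose not. For all large $y_0$, the strict inequalities $\theta_n<\bar\theta_n$ hold for $1\le n\le M$. For $y_0=Y$, the first of them fails by (10). Decrease $y_0$ from infinity until equality first occurs. The solutions remain defined and continuous in $y_0$, since the failure of (22) bounds their heights from below.

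We obtain a solution that is admissible up to $M$ and touches at some $n\ge1$. If $n=M$, then (22) holds. So $n<M$. Let $j$ be the stage of the step ending at $n$, and write $\Phi(\bar z_{n-1})=(\theta_n,y^\circ)$.

Because $\delta<0$, (10) makes both $\theta_{n\pm1}$ exceed the angles of $\Phi^{\pm1}(z_n)$ by an amount $\asymp\varepsilon|\delta|y_n^2$. We also have $\theta_{n\pm1}\le\bar\theta_{n\pm1}$. Part 1 of Proposition 3 therefore yields
$$y^\circ\ge y_n,\qquad\bar y_n\le y_n-C^{-1}|\delta|y_n.$$
By (21), $w\le C\bar w_j$ at this minimum, while $y_n\ge\alpha Y$. The jump of the chain thus satisfies
$$\bar y_n-y^\circ\le-C^{-1}\alpha Y/\bar w_j,$$
with $C$ independent of $\eta_*$. For small $\eta_*$, this contradicts $\bar y_n-y^\circ\ge-\eta_j$. The claim follows.

*The overshooting trajectory.* Take a solution satisfying (22), and let $n'<n$ be the last earlier index with $y_{n'}\ge Y$. Between these indices $y\le Y+1$, so the cutoff is inactive. Also $\|s\|\ge L/w=L^{2/3}e^{-y/3}$ is large, so the input saturates.

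Traversed from $n$ to $n'$, this piece is therefore a true trajectory of (2). By (21) and (22), it starts with
$$w\le e^{(5/3+3\alpha)Y}.$$
It ends at a minimum of $b$ with
$$w\ge\tfrac12\Lambda_0e^{Y/3}\ge e^{2Y}.$$
At such a minimum, $\|p\|\asymp w^2$. The construction works for every sufficiently large $Y$, so
$$\liminf_{R\to\infty}\frac{\log E(R)}{\log R}\ge\frac{2}{5/3+3\alpha}.$$
Letting $\alpha\to0$ and using part 1 proves the result. $\blacksquare$

**Remark 2.** The lower bound is asymptotic and concerns the worst initial state of the ideal model (1). Its proof needs $\log Y$, and hence $\log\log R$, to be large. It limits the guarantees that can be proved for the controller, and it does not predict large overshoots at the scale of the experiments in [1].

## VI. Conclusion

For fixed positive scalar gains, the radially saturated quadcopter controller has worst-case overshoot $R^{6/5+o(1)}$. No compact convex input set with the origin in its interior gives a larger exponent, and one corner in a piecewise $C^3$ plane section through the origin is enough to attain it. Retuning the scalar gains cannot restore the linear bound, whereas nearest-point projection does. The exact logarithmic factor, and the exponent for general smooth input sets, remain open.

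## References

[1] H.-T. Do, F. Blanchini, and I. Prodan, "A flatness-based saturated controller design for a quadcopter with experimental validation," arXiv:2303.18021, 2023.

[2] F. Tyan and D. S. Bernstein, "Global stabilization of systems containing a double integrator using a saturated linear controller," *Int. J. Robust Nonlinear Control*, vol. 9, pp. 1143–1156, 1999.

[3] Y. Chitour, "Stabilisation of the complex double integrator by means of a saturated linear feedback," arXiv:2104.06302, 2021.

[4] M. V. Berry and P. Shukla, "Classical dynamics with curl forces, and motion driven by time-dependent flux," *J. Phys. A*, vol. 45, 2012.

[5] M. Levi, "On Littlewood's counterexample of unbounded motions in superquadratic potentials," in *Dynamics Reported*. Springer, 1992.

[6] V. Zharnitsky, "Instability in Fermi–Ulam 'ping-pong' problem," *Nonlinearity*, vol. 11, 1998.

[7] J. De Simoi and D. Dolgopyat, "Dynamics of some piecewise smooth Fermi–Ulam models," *Chaos*, vol. 22, 2012.

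[8] R. S. MacKay and I. C. Percival, "Converse KAM: theory and practice," *Commun. Math. Phys.*, vol. 98, 1985.

[9] R. S. MacKay, J. D. Meiss, and I. C. Percival, "Transport in Hamiltonian systems," *Physica D*, vol. 13, 1984.

[10] S. B. Angenent, "Monotone recurrence relations, their Birkhoff orbits and topological entropy," *Ergodic Theory Dynam. Systems*, vol. 10, 1990.

[11] K. R. Symon and A. M. Sessler, "Methods of radio frequency acceleration in fixed field accelerators with applications to high current and intersecting beam accelerators," in *Proc. CERN Symp. High Energy Accelerators*, 1956.
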